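# On Kernel and Infra Contraction in First-Order Horn Logic and the Collapse of Bounded Width for Promise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Over finitely many propositional atoms, every contraction of a Horn belief set is again given by a finite Horn theory. This fails for Datalog rules, that is, for definite first-order Horn clauses without function symbols or equality, even if auxiliary predicates are allowed. We determine exactly when it fails. Our main result is an algorithm which, given finitely many such rules and a formula to be contracted, decides whether some *kernel* (equivalently, *infra*) contraction has an outcome representable by finitely many rules with auxiliary predicates. If so, it computes one. The proof passes through *promise constraint satisfaction*. We show that every finite promise template of bounded width is solved by singleton arc consistency, and that bounded width of finite promise templates is decidable. For ordinary constraint satisfaction these facts were obtained by universal algebra. Our proof uses Ramsey theory. We also exhibit a contraction problem which has a finitely axiomatizable kernel outcome although all of its *partial meet* outcomes are coNP-complete.

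## 1. Introduction

Booth, Meyer, Varzinczak and Wassermann (2011) argued that partial meet contraction is too restrictive for Horn logic. They proposed to admit every belief set lying between full meet contraction and some remainder set, and proved that this *infra contraction* coincides with Hansson's (1994) kernel contraction. Their results are propositional. The applications that motivate them, such as deductive databases and ontologies, involve rules with variables.

For such rules a new question arises. A rule base is useful because it is a finite Horn theory, and a rational contraction of it need not be one. The contraction of a single consequence of transitivity can force an agent to adopt a belief set that encodes graph 3-colourability (Example 1). So when can a Horn theory be contracted rationally without leaving Horn logic?

We answer this for finite sets of definite, function-free, equality-free rules, allowing the outcome to be written with auxiliary predicates. The shape of infra contraction is what leads to the answer. A remainder set turns out to be described by ordinary constraint satisfaction problems. An infra remainder set only has to lie between two bounds, and so corresponds to *promise* problems, in which instances satisfying strict constraints must be separated from instances violating relaxed ones. A finite Horn theory exists between the bounds precisely when these promise problems have *bounded width*.

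To our knowledge, no decidable characterization of bounded width was known for promise problems. The corresponding questions for the standard linear and affine relaxations are undecidable (Larrauri, 2025). Most of our work goes into showing that bounded width is nevertheless decidable, and that one fixed consistency test solves every finite promise template of bounded width.

Section 2 fixes notation, and Section 3 describes the remainder sets of first-order Horn belief sets. Section 4 contains the results on promise constraint satisfaction, which Section 5 applies to contraction. Related work is discussed in Section 6, and Section 7 concludes. All proofs are in Appendix A.

## 2. Preliminaries

We work with a finite signature $\Sigma$ of predicates of positive arity, without equality, constants or function symbols. A *structure* is a nonempty set of elements together with a set of atoms over them. Structures are finite unless they are mentioned as models. We write $X\to Y$ if there is a homomorphism from $X$ to $Y$, and $X\sqcup Y$ for disjoint union.

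A *clause* (or *rule*) $X\Rightarrow t$ consists of a structure $X$, its body, and an atom $t$ over the elements of $X$, its head. The elements are read as universally quantified variables. A *Horn formula* is a finite conjunction of clauses. A *belief set* is a set of Horn formulas closed under the operator $Cn$ of first-order consequence within this language. It is determined by its clauses. For a belief set $K$, we let $K(X)$ be $X$ together with all atoms $t$ such that $(X\Rightarrow t)\in K$. This is the least model of $K$ containing $X$ on the same elements.

A clause $c$ *subsumes* $d$, written $c\preceq d$, if some homomorphism between their bodies sends the head of $c$ to the head of $d$. In that case $c\models d$.

**Definition 1 (Representability)** *A belief set is* representable *if it is the set of Horn consequences over $\Sigma$ of a finite set of rules, which may use additional predicates of any arity, including zero.*

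Membership in a representable belief set is decidable in polynomial time by forward chaining.

Throughout, $H$ is the belief set generated by a given finite set of clauses over $\Sigma$, and $\varphi\in H$ is not a tautology. For other inputs contraction simply returns $H$.

## 3. Belief Set Contraction

We first recall the constructions of Alchourrón, Gärdenfors and Makinson (1985), Hansson (1994), and Booth et al. (2011).

**Definition 2 (Outcomes)** *A* remainder set *is a maximal subset of $H$ that does not entail $\varphi$. A* partial meet outcome *is the intersection of a nonempty family of remainder sets. An* infra remainder set *is a belief set that contains the intersection of all remainder sets and is contained in one of them.*

*A* kernel *is a minimal subset of $H$ that entails $\varphi$. A* kernel outcome *is a set $Cn(H\setminus Z)$, where $Z$ is contained in the union of the kernels and meets each of them.*

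The link established by Booth et al. depends only on compactness, so it carries over.

**Observation 1** *The infra remainder sets are exactly the kernel outcomes. They are also exactly the belief sets $K\subseteq H$ with $\varphi\notin K$ that satisfy Core-retainment: for each $\psi\in H\setminus K$ there is an $H'\subseteq H$ with $H'\not\models\varphi$ and $H'\cup\{\psi\}\models\varphi$.*

Although $H$ is infinite, its remainder sets have a finite description.

**Definition 3 (Candidates)** *A* candidate *is a structure $X$ such that, for some conjunct $X_0\Rightarrow t$ of $\varphi$, we have $X_0\subseteq X\subseteq H(X_0)$ and $t\notin X$. We put*
$$\Delta(X)=\{X\Rightarrow s \mid s\in H(X)\setminus X\}.$$
*For a finite set of clauses $\Delta\subseteq H$, we let $H[\Delta]$ consist of the clauses of $H$ that subsume no member of $\Delta$.*

**Theorem 1** *The remainder sets are the maximal sets among the $H[\Delta(X)]$, where $X$ is a candidate. Hence one can compute finite sets $\Delta_1,\dots,\Delta_n$ such that the remainder sets are $H[\Delta_1],\dots,H[\Delta_n]$. Their intersection is $H[\Delta^*]$, where $\Delta^*=\Delta_1\cup\dots\cup\Delta_n$.*

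**Example 1** *Let $H$ say that $R$ is transitive. Let $\varphi$ be $K_3\Rightarrow R(x,x)$, where $K_3$ has the six $R$-atoms between distinct members of $\{x,y,z\}$. The three clauses of $\Delta(K_3)$ are renamings of $\varphi$, so they subsume a member of $\Delta(X)$ for every candidate $X$. Thus $H[\{\varphi\}]$ is the only remainder set, and the only infra remainder set. For an undirected graph $\Gamma$ with a non-isolated vertex $u$, it contains $\Gamma\Rightarrow R(u,u)$ if and only if $\Gamma$ is not 3-colourable. Since non-3-colourability cannot be defined in Datalog (Feder & Vardi, 1998), this outcome is not representable.*

## 4. Promise Constraint Satisfaction

A *template* is a pair $(A,B)$ of finite structures with $A\to B$. An *instance* is a finite set of variables with a finite family of atoms over them. It is convenient to allow an atom to be repeated, which makes no difference to homomorphisms.

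**Definition 4 (Bounded Width)** *A template $(A,B)$ has* bounded width *if some finite set of rules, with only auxiliary predicates in their heads, derives a nullary atom $\mathsf{goal}$ from every instance $J\not\to B$ and from no instance $J\to A$.*

This is equivalent to solvability by some level of local consistency (see Dalmau & Opršal, 2024). The levels are described by strategies. A *$k$-strategy* from $J$ to $A$ is a nonempty set of partial homomorphisms, each defined on at most $k$ variables, with two properties. It is closed under restriction, and each member defined on fewer than $k$ variables extends within the set to any further variable.

The test that will suffice is much weaker than having $k$-strategies for large $k$. The *nodes* of an instance are its variables and its atoms. The *values* of a variable are the elements of $A$, and the values of an $R$-atom are the tuples in $R^A$.

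**Definition 5 (Singleton Consistency)** *A* state *$\sigma$ gives each node a nonempty set of values, so that for every atom $u=R(x_1,\dots,x_r)$ the $i$-th projection of $\sigma(u)$ is $\sigma(x_i)$. An instance is* singleton consistent *over $A$ if it has a nonempty family of states such that, whenever $d\in\sigma(u)$ for some member $\sigma$, some member $\sigma'$ has $\sigma'(u)=\{d\}$.*

This is singleton arc consistency, in the version in which an atom as well as a variable may be fixed. The central technical result says that a singleton consistent instance can be made as consistent as we please without becoming solvable in $B$.

**Theorem 2 (Lifting)** *Let $A$ and $B$ be finite structures, let $k\ge1$, and let $J$ be singleton consistent over $A$. There is an instance $J'$ with a $k$-strategy to $A$ such that $J'\to B$ implies $J\to B$.*

The proof repeatedly takes an instance apart and reassembles copies of the pieces along the lines of a Hales–Jewett cube. Each consistency requirement has a numerical level. A requirement on the new instance either stays within one piece, or reduces to requirements of strictly lower level on the old instance. Every round therefore gains a level.

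For a decidable criterion we need one more finite structure.

**Definition 6 (Lists)** *A* list *over a finite set $D$ is a nonempty sequence of distinct nonempty subsets of $D$ that contains $\{d\}$ for every $d$ in their union. The image of a list under a map is obtained by applying the map to each entry and keeping only first occurrences. The elements of the structure $L(A)$ are the lists over $A$. For each list over $R^A$, it has the $R$-atom formed by the images of that list under the coordinate projections.*

**Theorem 3 (Collapse)** *For a template $(A,B)$ the following are equivalent:*

1. *$(A,B)$ has bounded width;*
2. *every instance that is singleton consistent over $A$ maps to $B$;*
3. *$L(A)\to B$.*

*In particular, bounded width is decidable. When it holds, it is witnessed by rules that depend only on $A$ and have at most $2r$ variables each, where $r$ is the largest arity in $A$.*

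## 5. Representable Horn Contraction

We turn a clause $c=(X\Rightarrow R(\bar x))$ into a structure $\hat c$ by adding to $X$ the atom $\mathsf{Head}_R(\bar x)$ and all atoms $\mathsf{Link}(y,z)$, where $\mathsf{Head}_R$ and $\mathsf{Link}$ are new predicates. Let $B(\Delta)$ be the disjoint union of the $\hat d$ with $d\in\Delta$. Since $\hat c$ is connected, for $c\in H$ we have
$$c\notin H[\Delta]\quad\text{if and only if}\quad \hat c\to B(\Delta). \tag{1}$$

An infra remainder set below $H[\Delta_i]$ must therefore discard $c$ if $\hat c\to\hat d$ for some $d\in\Delta_i$, and must keep $c$ if $\hat c\not\to B(\Delta^*)$. These are promise problems, and they give our main result.

**Theorem 4** *Let $\Delta_1,\dots,\Delta_n$ and $\Delta^*$ be as in Theorem 1.*

1. *There is a representable infra remainder set, or equivalently a representable kernel outcome, if and only if for some $i$ we have $L(\hat d)\to B(\Delta^*)$ for all $d\in\Delta_i$.*
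2. *A partial meet outcome $H[\Delta]$, where $\Delta$ is a union of some of the $\Delta_i$, is representable if and only if $L(\hat d)\to B(\Delta)$ for all $d\in\Delta$.*

*Both conditions are decidable, and representing rules can be computed whenever they exist.*

Promise problems cannot be avoided here, since every one of them is a contraction problem.

**Theorem 5** *From a template $(A,B)$ one can compute $H$ and $\varphi$ such that there is a representable infra remainder set if and only if $(A,B)$ has bounded width.*

Booth et al. defended infra contraction on the ground that its additional outcomes are as reasonable as the partial meet ones. In the first-order case they may also be the only tractable ones.

**Theorem 6** *There are $H$ and $\varphi$ for which some infra remainder set is generated by finitely many clauses over $\Sigma$, while membership in every partial meet outcome is coNP-complete.*

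## 6. Related Work

Propositional Horn contraction was initiated by Delgrande (2008) and developed by Booth et al. (2011) and Delgrande and Wassermann (2013). Adaricheva, Sloan, Szörényi and Turán (2012) described its remainder sets by truth assignments and showed that outcomes can be exponentially large. Theorem 1 is a first-order counterpart of their description. The underlying connection between universal Horn theories and homomorphism problems is well known (see Ham & Jackson, 2018).

Finite representability of belief change has been studied in other settings. Guimarães, Ozaki and Ribeiro (2023) consider change by sets of models, and Klumpp and Ribeiro (2024) consider computability of contraction in non-finitary logics. For description logics, Baader, Kriegel, Nuradiansyah and Peñaloza (2018) showed that optimal repairs need not exist.

For ordinary constraint satisfaction, where $A=B$, Barto and Kozik (2014) characterized bounded width. Barto (2016) proved that the width hierarchy collapses, and Kozik (2021) proved that singleton arc consistency suffices. These proofs compose polymorphisms, which is not possible for promise templates. For promise templates, Barto, Bulín, Krokhin and Opršal (2021) characterized width one. Atserias and Dalmau (2022) gave a necessary condition for bounded width in terms of weak near-unanimity polymorphisms and showed that it is not sufficient. Larrauri (2025) proved that the existence of such polymorphisms is undecidable.

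The implication from 1 to 2 is the substance of Theorem 3. The equivalence of 2 and 3 is close to known descriptions of singleton algorithms by Chen, Dalmau and Grußien (2013), Ciardo and Živný (2023), and Zhuk (2025), the last of which also uses Ramsey theory. Our amalgams are those of the partite construction of Nešetřil and Rödl (1989). Iterating that construction to gain a little in each round is an idea used by Hubička and Nešetřil (2019) to control substructures of bounded size. What we add is the weights and the consistency analysis, which control derivations of unbounded size.

## 7. Concluding Remarks

We have shown that (*i*) it is decidable whether a finite set of Datalog rules has a kernel contraction by a given formula that is representable with auxiliary predicates; and (*ii*) bounded width for finite promise templates collapses to singleton arc consistency and is decidable. Theorem 6 gives a computational reason to prefer kernel and infra contraction to partial meet.

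The structure $L(A)$ has doubly exponential size, and we have not determined the exact complexity of the decision problems. Our criterion does not address representability without auxiliary predicates. Nor does it cover rules with equality or existential heads, which would be needed for description logics.

## Appendix A. Proofs of Main Theorems

### A.1 Remainder Sets

**Proof of Observation 1:**
For $\psi\in H$, three conditions are equivalent: $\psi$ lies in a kernel; there is an $H'$ as in Core-retainment; $\psi$ is missing from a remainder set. Indeed, a kernel minus $\psi$ is such an $H'$. Such an $H'$ extends to a remainder set, which omits $\psi$. And by compactness, adding $\psi$ to a remainder set that omits it produces a kernel containing $\psi$.

So Core-retainment says that $K$ contains the intersection of the remainder sets, which gives the second claim. A kernel outcome contains this intersection and does not entail $\varphi$, so it is an infra remainder set. Conversely, an infra remainder set $K$ is the kernel outcome for $Z=H\setminus K$. [QED]

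**Proof of Theorem 1:**
A clause $c\in H$ fails in $X$ exactly when a homomorphism maps its body into $X$ and its head to an atom $s\notin X$. Such an $s$ lies in $H(X)$. Hence $H[\Delta(X)]$ is the set of clauses of $H$ true in $X$. For a candidate $X$, this is a belief set omitting $\varphi$.

Conversely, a belief set $K\subseteq H$ omitting $\varphi$ omits a conjunct $X_0\Rightarrow t$. Then $X=K(X_0)$ is a candidate and a model of $K$, so $K\subseteq H[\Delta(X)]$.

Finally, $H[\Delta]\subseteq H[\Delta']$ if and only if every member of $\Delta'$ subsumes a member of $\Delta$. So maximality is decidable. [QED]

### A.2 The Lifting Theorem

We use two published Ramsey theorems.

- **(HJ)** (Hales & Jewett, 1963). Let $V$ be a finite nonempty set. A *line* is a word $\ell\in(V\cup\{*\})^N$ containing $*$. Its *points* $\ell(z)\in V^N$ are obtained by substituting $z\in V$ for $*$. For every $m$ there is an $N$ such that every $m$-colouring of $V^N$ is constant on the points of some line.
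- **(HN)** (Hubička & Nešetřil, 2019; see also Evans, Hubička, & Nešetřil, 2021). Consider finite linearly ordered structures with relations and partial functions. Embeddings preserve and reflect the order, the relations and the domains of the functions, and commute with the functions. For all such $\mathbf E,\mathbf U$ and every $m$, there is a $\mathbf C$ such that every $m$-colouring of the embeddings of $\mathbf E$ into $\mathbf C$ is constant on those landing in some embedded copy of $\mathbf U$. Repeated application gives the same for finitely many $\mathbf E$ at once.

Fix $A$ and $B$. Say that $J'$ *forces* $J$ if $J'\to B$ implies $J\to B$.

A *network* is an instance with a distinguished state, whose value sets we write $D_u$. From now on, all states of a network satisfy $\sigma(u)\subseteq D_u$. An *event* is a pair $e=(u,S)$ with $S\subseteq D_u$. It is *empty*, *full* or *proper* according as $S$ is $\emptyset$, $D_u$ or neither. We put $\neg e=(u,D_u\setminus S)$ and treat events on one node as sets. The event is *true* in $\sigma$ if $\sigma(u)\subseteq S$, and *possible* in $\sigma$ if $\sigma(u)\cap S\neq\emptyset$.

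An *ordered network* has a preorder $\le$ on its events, with associated equivalence $\equiv$, and an integer weight function $w$, subject to the following conditions.

- **(O1)** On the events of one node, $\le$ is inclusion. Empty events lie below all events, and full events lie above all events.
- **(O2)** If $x$ is the $i$-th variable of the atom $u$, then $(x,S)\equiv(u,\{d\in D_u\mid d_i\in S\})$.
- **(O3)** If $e\le f$, then $\neg f\le\neg e$.
- **(O4)** If $e_1,e_2$ are on one node, $f_1,f_2$ are on one node, and $e_i\equiv f_i$ for $i=1,2$, then $e_1\cap e_2\equiv f_1\cap f_2$.
- **(O5)** For some $M\ge1$, full events weigh $0$, proper events weigh between $M$ and $2M-1$, and empty events weigh $2M$. If $e\le f$, then $w(e)\ge w(f)$, with equality only if $e\equiv f$.

**Lemma A.1** *Every singleton consistent instance $J$ is forced by an ordered network.*

**Proof:**
Let $\sigma_1,\dots,\sigma_m$ witness singleton consistency, and put $D_u=\bigcup_i\sigma_i(u)$. The *profile* of an event is the vector whose $i$-th entry is $0$ if the event is true in $\sigma_i$, $2$ if it is not possible in $\sigma_i$, and $1$ otherwise. Because of the singleton states, events on one node satisfy $e\subseteq f$ exactly when the profile of $e$ is coordinatewise at least that of $f$.

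Fix a linear order on profiles. Let $\mathbf E_u$ consist of the proper events on $u$, ordered by profile. Equip it with a unary predicate for each profile, the function $\neg$, and the partial function $\cap$, defined when the intersection is nonempty. If $x$ is the $i$-th variable of an atom $u$, taking preimages gives an embedding $\iota_i:\mathbf E_x\to\mathbf E_u$.

Let $\mathbf U$ be the disjoint union of all the $\mathbf E_u$, with any linear order extending theirs. Take $\mathbf C$ from (HN) for $\mathbf U$, all the $\mathbf E_x$ with $x$ a variable, and $|B|$ colours.

The nodes of $J'$ are the pairs $(u,\alpha)$ with $\alpha:\mathbf E_u\to\mathbf C$ an embedding. Such a node has value set $D_u$. If $u=R(x_1,\dots,x_r)$, then $(u,\alpha)$ is an $R$-atom with variables $(x_i,\alpha\circ\iota_i)$. A homomorphism $J'\to B$ colours the embeddings of each $\mathbf E_x$. Within some copy of $\mathbf U$ the colour depends only on $x$. That copy contains every $\mathbf E_u$, so these colours define a homomorphism $J\to B$.

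Give a proper event $S$ on $(u,\alpha)$ the *name* $\alpha(S)$. Give all empty events one further name, and all full events another. Let $\le$ be generated by inclusions on single nodes and by equality of names. Along a chain, equal names preserve the profile and a strict inclusion strictly decreases it. This gives (O1), and shows that $\equiv$ is equality of names. Conditions (O2)–(O4) follow because the $\alpha$ and $\iota_i$ are embeddings. For (O5), put $M=2m+1$ and let a proper event weigh $M$ plus the sum of its profile. [QED]

A *system* on an ordered network is a family of states, closed under nodewise union, such that:

- for every node $u$ and every $d\in D_u$, some member has $\sigma(u)=\{d\}$;
- $e\le f$ if and only if $f$ is true in every member in which $e$ is true.

Every nonempty event $e=(u,S)$ then has a greatest member $\sigma_e$ in which it is true, and $\sigma_e(u)=S$. When a system is given, "state" means a member of it.

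A *lift* of an ordered network $J$ is an ordered network $Q$ with a homomorphism $\eta:Q\to J$, defined on variables and atoms, that preserves value sets, weights and $\le$. When systems are present, we also require that the pullback $\sigma\circ\eta$ of every state of $J$ is a state of $Q$.

**One round of the construction.** Let $J$ be an ordered network, possibly with a system.

The initial lift $P_0$ has a separate *star* for each node $u$ of $J$. This is a copy of $u$, with new and pairwise distinct variables if $u$ is an atom. Taking preimages identifies the events of the star with subsets of $D_u$, and we order them by inclusion. Events of different stars are compared only as (O1) demands. Weights are copied from $J$, and the system consists of all states. Conditions (O1)–(O4) are immediate. The map to $J$ preserves $\le$, and (O5) holds, by (O1), (O2) and (O5) in $J$.

Now let $Q$ be a lift, let $v$ be a variable of $J$, and put $V=\eta^{-1}(v)$. Choose $N$ by (HJ) for $|B|$ colours. The *amalgam* $Q'$ consists of a copy $Q_\ell$ of $Q$ for each line $\ell$, with the variable $z\in V$ of $Q_\ell$ identified with the point $\ell(z)$. Nothing else is identified.

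For each coordinate $j\le N$ we define a *flower* $F_j$. Its *centre* is $Q$. For each line with $\ell_j\neq *$ it has a *petal*, which is a copy of $J$ whose variable $v$ is identified with $\ell_j\in V$. We call this variable the *attachment* of the petal. The centre and the petals are the *components* of the flower.

Map $Q'$ to $F_j$ as follows. If $\ell_j=*$, send $Q_\ell$ identically to the centre. Otherwise send it by $\eta$ to its petal. This is well defined, since every point $p$ goes to $p_j$. We read events of $Q'$ in $F_j$ through this map. An event is *central* if it lands in the centre, attachments included. Otherwise it is *in* a petal. Note that all events of $Q_\ell$ are central whenever $\ell_j=*$.

Order $F_j$ by the preorder generated by the orders of its components. Put $e\le f$ in $Q'$ if this holds in every $F_j$. When systems are present, a state of $F_j$ is a choice of states of its components that agree on the attachments. The system of $Q'$ consists of all unions of pullbacks of states of flowers.

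Starting with $P_0$, we form the amalgam once for each variable of $J$, and call the result $P(J)$.

**Lemma A.2** *The amalgam $Q'$ is a lift of $J$, and $P(J)$ forces $J$.*

**Proof:**
A chain in a flower that leaves a component and returns to it does so at the same attachment. By (O1), such excursions can be replaced by inclusions, starting with the innermost ones. So the flower order restricts to the given order on each component. Moreover, $e\le f$ is always witnessed by a chain along the direct route, with one event at each attachment passed.

Conditions (O1)–(O3) follow. For (O5), equal weights at the ends of a chain make every link an equivalence. For (O4), apply (O4) component by component along the direct route. All five conditions, and preservation of $\le$ by the map to $J$, pass from the flowers to $Q'$.

Suppose that systems are present. A state of one component *extends outwards* to the flower: on reaching an attachment $z$ with value set $S$, give the next component its state $\sigma_{(z,S)}$. Starting from $\sigma_e$, this yields a state in which exactly the events above $e$ are true. Conversely, truth is preserved along chains. So the states of $F_j$ define its order, and likewise for $Q'$. Pullbacks of states of $J$ are states of every flower, and they provide the singletons.

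Finally, let $P(J)\to B$. By (HJ), the homomorphism is constant on $V$ in one of the copies $Q_\ell$ of the last amalgam. Restrict to that copy and repeat. We obtain a homomorphism $P_0\to B$ that is constant on the copies of each variable of $J$. Every atom of $J$ has a copy in $P_0$, so $J\to B$. [QED]

We now define three kinds of *tasks*, each with a *level*. For each kind we prove the following.

> **Gain at $\lambda$.** If $J$ meets all tasks of level less than $\lambda$, and $Q$ meets all tasks of level at most $\lambda$, then $Q'$ meets all tasks of level at most $\lambda$.

The lift $P_0$ meets all tasks of all three kinds, because its stars are independent and within a star one can simply intersect sets. So Gain implies that $P(J)$ meets all tasks of level at most $\lambda$. Since $M$ never changes, finitely many rounds reach any prescribed level.

A *meet task* $(e;f_1,f_2)$ consists of events with $e\le f_1$ and $e\le f_2$, where $f_1,f_2$ are on one node. It is met if $e\le f_1\cap f_2$. Its level is $2w(e)-w(f_1)-w(f_2)$.

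**Lemma A.3** *Gain holds for meet tasks. No systems are needed.*

**Proof:**
Take a task in $Q'$ of level at most $\lambda$, and a coordinate $j$. Choose chains from $e$ to $f_1$ and to $f_2$ along the direct route in $F_j$. We try to merge them one component at a time.

On entering a component we have an event $a\ge e$, initially $e$ itself. It lies below the next events $b_1,b_2$ of the two chains, and $b_i\le f_i$. The task $(a;b_1,b_2)$ has level at most $\lambda$. If it is met, we continue with $b_1\cap b_2$.

This can fail only in a petal and at level exactly $\lambda$. In that case (O5) gives $a\equiv e$ and $b_i\equiv f_i$. By (O4), the task is then met after all, provided that in $J$
$$\eta e\le\eta(f_1\cap f_2). \tag{2}$$
So (2) implies that merging succeeds for every $j$. Conversely, (2) holds if merging succeeds for even one $j$.

To prove (2), first choose $j$ making $f_1,f_2$ central. A failure can then occur only in the petal of $e$, and it shows that $\eta f_i\equiv(v,S_i)$ for some sets $S_1,S_2$. Next choose $j$ making $e$ central. A failure can occur only in the petal of $f_1,f_2$, and it shows that $\eta e\equiv(v,S)$ for some $S$. If both attempts fail, (O1) gives $S\subseteq S_1\cap S_2$, and (O4) gives (2). [QED]

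An ordered network that meets all meet tasks has a system. For nonempty $e$, let $\sigma_e(u)$ be the least $S$ with $e\le(u,S)$. It is nonempty by (O5), and $\sigma_e$ is a state by (O1) and (O2). The events true in $\sigma_e$ are those above $e$. By (O1), its value set on the node of $e$ is $e$ itself. Hence the unions of these states form a system.

From now on systems are present. Call $e$ and $f$ *compatible*, written $e\sim f$, if $e\not\le\neg f$. Equivalently, $f$ is possible in $\sigma_e$. This relation is symmetric by (O3).

The *trace* of a nonempty event $e$ on a node $z$ is $e^z=(z,\sigma_e(z))$. We have $e\le e^z$, so either $e\equiv e^z$ or $w(e^z)<w(e)$. In a flower, traces can be computed successively along the direct route. If an attachment $z$ lies on the route from $e$ to $f$, then $e\sim f$ if and only if $e^z\sim f$. Events of $Q'$ are compatible if and only if they are compatible in some flower. If their images are compatible in $J$, they are compatible in every flower.

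A *pair task* $(e,g,h)$ consists of events with $h\subseteq g$ on one node and $e\sim h$. It is met if some state makes $e$ and $g$ true and $h$ possible. Its level is $(w(e)+w(g),\,w(h))$, ordered lexicographically. There are finitely many such levels.

Suppose that $e\sim g$, and that all pair tasks whose level has first coordinate $w(e)+w(g)$ are met. Letting $h$ range over singletons gives the following.

> **Exactness.** The greatest state in which $e$ and $g$ are true has value set $g\cap e^u$ on the node $u$ of $g$, and symmetrically on the node of $e$.

**Lemma A.4** *Gain holds for pair tasks.*

**Proof:**
Take a task in $Q'$ of level at most $\lambda$, and a flower in which $e\sim h$. If $e$ and $g$ are in the same petal, then $\eta e\sim\eta h$. We can then change to a flower in which all three events are central, meet the task in $Q$, and extend outwards. So assume that they are not in the same petal.

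If $e$ is in a petal, let $z$ be its attachment and put $e_0=e^z$. Otherwise put $e_0=e$. Define $z'$, $g_0$ and $h_0$ in the same way from $g$ and $h$. The task $(e_0,g_0,h_0)$ in $Q$ has level at most $\lambda$. So there is a greatest state $\tau$ of $Q$ making $e_0$ and $g_0$ true, and $h_0$ is possible in it. Call $e$ *thin* if $e\equiv e_0$, and likewise $g$. We try to extend $\tau$ to the flower.

Extend outwards to every petal that does not contain a non-thin one of $e,g$. This makes the thin events true. If $g$ is thin and in a petal, it also makes $h$ possible, because $\tau(z')$ meets $h_0$ and $\sim$ is symmetric. In particular, we are done if both events are thin.

Otherwise $w(e_0)+w(g_0)<w(e)+w(g)$, so Exactness applies to $\tau$.

- Suppose that $e$ is not thin. Then $\tau(z)=e^z\cap g^z$. If $w(g^z)<w(g)$, Exactness in $J$ for $e$ and $g^z$ supplies a petal state with this value set in which $e$ is true.
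- Suppose that $g$ is not thin. Then $\tau(z')=e^{z'}\cap g^{z'}$. If $w(e^{z'})<w(e)$, Exactness in $J$ for $e^{z'}$ and $g$ supplies a petal state with this value set in which $g$ is true and $h$ is possible.

Two cases remain.

*Case 1: $g$ is not thin and $e\equiv e^{z'}$.* Since $e^{z'}\sim h$ within the petal, we have $\eta e\sim\eta h$. Change to a flower in which $g$ is central. As $\eta e$ is equivalent in $J$ to an event on $v$, both $e$ and $g$ are now thin.

*Case 2: $e$ is not thin and $g\equiv g^z$.* If $w(h^z)<w(h)$, the task $(e,g^z,h^z)$ in the petal of $e$ has level less than $\lambda$. Meet it and extend outwards. Then $g$ is true because $g^z$ is. Also $h$ is possible, because the value set at $z$ meets $h^z$. If instead $h\equiv h^z$, then $\eta e\sim\eta h$. Change to a flower in which $e$ is central. As $\eta g$ is equivalent to an event on $v$, both events are now thin. [QED]

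A *joint task* is a finite family of proper events such that some state makes one of them possible and the others true. It is met if some state makes all of them true. Its level is $0$ if it has at most two events, and its total weight otherwise. Full events that arise below are simply omitted.

If all pair tasks are met, then so are all joint tasks of level $0$, by taking $h=g$.

**Lemma A.5** *Gain holds for joint tasks at every $\lambda\ge1$.*

**Proof:**
Let $T$ be a task in $Q'$ of level at most $\lambda$. If a union of states witnesses that $T$ is a task, then so does one of its terms. So we may take the witness to be a state $\rho$ of some flower. Let $T_\ell$ be the part of $T$ in petal $\ell$.

*Case 1: each petal contains at most one event of $T$, or misses at least two.* We meet $T$ in this same flower.

By (O5), two proper events outweigh any one nonempty event. Hence any task consisting of $T_\ell$ and one more event has level less than $\lambda$. Let $z$ be the attachment of $\ell$. Let $\beta_\ell$ be the event on $z$ consisting of those $b$ for which some state of the petal makes $T_\ell$ and $(z,\{b\})$ true.

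If all of $T_\ell$ is true in $\rho$, adjoining $(z,\{b\})$ for $b\in\rho(z)$ shows that $\beta_\ell$ is true in $\rho$. If $T_\ell$ contains the merely possible event, first adjoin $(z,\rho(z))$ to obtain a state making all of these true. Then adjoin to $T_\ell$ a single value of $z$ from that state. This shows that $\beta_\ell$ is possible in $\rho$.

Moreover, $\beta_\ell$ weighs no more than $T_\ell$. It is full if $T_\ell$ is empty, it is the trace of the event if $T_\ell$ has one event, and in all cases it weighs less than $2M$.

So the central events of $T$ and the $\beta_\ell$ form a task in $Q$ of level at most $\lambda$. Meet it by a state $\tau$. In each petal take the union, over $b\in\tau(z)$, of states witnessing $b\in\beta_\ell$. The resulting flower state meets $T$.

*Case 2: some petal $\ell$ contains at least two events of $T$ and misses at most one.* Let $z$ be its attachment. If it misses an event $p$, then $p^z$ is true in $\rho$ when $p$ is. By (O3), $p^z$ is also possible in $\rho$ when $p$ is.

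Suppose that the petal misses no event, or that $p\equiv p^z$. Then the restriction of $\rho$ to this petal witnesses that the image of $T$ is a task in $J$, using (O3) again if $p$ is merely possible. Pull this state back to a flower $F_j$ with $\ell_j=*$. There at most one event of $T$ is not central, so Case 1 applies.

Otherwise $w(p^z)<w(p)$. Then $T_\ell$ together with $p^z$ is a task in $J$ of level less than $\lambda$. Meet it by a petal state $\sigma$. For each $b\in\sigma(z)$ we have $p\sim(z,\{b\})$, so the argument of Case 1 gives a state of the current flower making both true. The union of these states has value set $\sigma(z)$ at $z$. Replacing its restriction to petal $\ell$ by $\sigma$ gives a state that meets $T$. [QED]

**Proof of Theorem 2:**
Start with Lemma A.1. Apply rounds of the construction until all meet tasks are met (Lemma A.3), and introduce the system described after that lemma. Apply further rounds until all pair tasks are met (Lemma A.4). Then apply rounds until all joint tasks of level at most $2Mk$ are met (Lemma A.5). By Lemma A.2, the resulting network $J'$ forces $J$.

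Consider the maps $p$, defined on at most $k$ variables, for which some state has $\sigma(x)=\{p(x)\}$ throughout the domain of $p$. By the definition of a state they are partial homomorphisms, and they are closed under restriction. To extend one to a variable $y$, choose $b\in\sigma(y)$. Then meet the joint task consisting of $(y,\{b\})$ and the events $(x,\{p(x)\})$. So these maps form a $k$-strategy. [QED]

### A.3 The Collapse Theorem

**Lemma A.6 (Kolaitis & Vardi, 1995)** *Let $\Pi$ be a set of rules with at most $k$ variables each. Suppose that $\Pi$ derives $t$ from $J$, and that a member $p$ of a $k$-strategy from $J$ to $A$ is defined on the variables of $t$. Then $\Pi$ derives $p(t)$ from $A$.*

This follows by induction on derivations: restrict $p$ to the variables of $t$, and extend it to those of the last rule instance used.

**Proof of Theorem 3:**
*1 implies 2.* Let the witnessing rules have at most $k$ variables each. Let $J$ be singleton consistent, and take $J'$ from Theorem 2. The rules do not derive $\mathsf{goal}$ from $A$, so by Lemma A.6 they do not derive it from $J'$. Hence $J'\to B$, and therefore $J\to B$.

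*2 implies 1.* Use auxiliary predicates expressing "value $d$ is excluded at node $u$" and "value $d'$ is excluded at $u'$ under the assumption $u=d$". The values are part of the predicate names. The rules say the following.

- An excluded value is excluded under every assumption. Under $u=d$, all other values of $u$ are excluded.
- Under any assumption, a tuple is excluded at an atom if one of its entries is excluded at the corresponding variable. A value $a$ is excluded at the $i$-th variable of an atom if all tuples with $i$-th entry $a$ are excluded at that atom.
- If all values of some node are excluded under $u=d$, then $d$ is excluded at $u$.
- If all values of some node are excluded, then $\mathsf{goal}$ holds.

Each rule has at most $2r$ variables. Suppose that a family witnesses singleton consistency. By induction, no value occurring in the family is excluded, and no value of a member with $\sigma(u)=\{d\}$ is excluded under $u=d$. So $\mathsf{goal}$ is not derived. Conversely, suppose that $\mathsf{goal}$ is not derived. For each unexcluded pair $(u,d)$, the values surviving under $u=d$ form a state, and these states witness singleton consistency.

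Thus the rules derive $\mathsf{goal}$ exactly from the structures that are not singleton consistent. Every instance mapping to $A$ is singleton consistent, so under 2 they witness bounded width.

*3 implies 2.* Enumerate the witnessing states as $\sigma_1,\dots,\sigma_m$. Give each node $u$ the list of first occurrences in $\sigma_1(u),\dots,\sigma_m(u)$. This defines a homomorphism to $L(A)$.

*2 implies 3.* A surjection $[n]\to[s]$ is *rigid* if the values $1,\dots,s$ first occur in that order. Rigid surjections compose. We use the theorem of Graham and Rothschild (1971), applied once for each $s\le m$. It gives, for every $m$ and every number of colours, an $n$ with the following property. For every colouring of the rigid surjections $[n]\to[s]$ with $s\le m$, there is a rigid $f:[n]\to[m]$ such that the colour of $g\circ f$, for rigid $g:[m]\to[s]$, depends only on $s$.

Let $m$ bound the lengths of all lists over $A$ and over its relations. Take $n$ for $|B|^{|L(A)|}$ colours. A *word* over a set is a sequence of $n$ subsets whose first occurrences form a list. It factors uniquely as $\kappa\circ g$, with $\kappa$ a list and $g$ rigid.

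Let $W$ be the instance whose variables are the words over $A$. For each word over $R^A$, it has an $R$-atom on the projections of that word. Each of the $n$ positions defines a state, and these states witness singleton consistency. So by 2 there is a homomorphism $\chi:W\to B$.

Colour a rigid $g:[n]\to[s]$ by the values $\chi(\kappa\circ g)$, where $\kappa$ ranges over the lists of length $s$ over $A$. Take $f$ as above. Then $\chi^*(\kappa)=\chi(\kappa\circ g\circ f)$ does not depend on the choice of the rigid $g:[m]\to[|\kappa|]$.

Now let $\kappa$ be a list over $R^A$, with images $\kappa_1,\dots,\kappa_r$, and let $g:[m]\to[|\kappa|]$ be rigid. The $i$-th projection of the word $\kappa\circ g\circ f$ is $\kappa_i\circ g_i\circ f$ for some rigid $g_i$. Hence $(\chi^*(\kappa_1),\dots,\chi^*(\kappa_r))\in R^B$. So $\chi^*$ is a homomorphism $L(A)\to B$. [QED]

### A.4 Contraction

**Proof of Theorem 4:**
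Both parts are cases of the following claim.

> Let $\Delta\subseteq\Delta^+$ be nonempty unions of some of the $\Delta_i$. There is a representable belief set $K$ with $H[\Delta^+]\subseteq K\subseteq H[\Delta]$ if and only if $L(\hat d)\to B(\Delta^+)$ for all $d\in\Delta$.

Suppose that $\Pi$ represents such a $K$, and let $d\in\Delta$. Let $k\geq 2$ bound all arities and the number of variables in each rule of $\Pi$. By Theorem 3, it suffices to show that every $J$ that is singleton consistent over $\hat d$ maps to $B(\Delta^+)$. Take $J'$ and its $k$-strategy from Theorem 2.

The structure $\hat d$ has exactly one $\mathsf{Head}$-atom. So if a variable of $J'$ occurs at position $i$ of a $\mathsf{Head}$-atom, every member of the strategy defined on it sends it to the $i$-th head variable of $d$. To see this, restrict the member to that variable and extend it to the atom.

Form a clause $c$ as follows. Take the disjoint union of the $\Sigma$-part of $J'$ and the body of $d$. Identify each variable occurring in a $\mathsf{Head}$-atom with its forced value, and use the head of $d$. Then $J'\to\hat c$. Also $d\preceq c$, so $c\in H$.

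Consider the maps on at most $k$ variables of $c$ that fix the variables of $d$ and agree with a member of the strategy on the others. These form a $k$-strategy from the body of $c$ to the body of $d$. If $c\in K$, Lemma A.6 would give $d\in K\subseteq H[\Delta]$, which is false. Hence $c\notin H[\Delta^+]$. By (1) we get $J'\to\hat c\to B(\Delta^+)$, and so $J\to B(\Delta^+)$.

Conversely, assume that the homomorphisms exist. Let $K_0$ consist of those $c\in H$ for which $\hat c$ is not singleton consistent over any $\hat d$ with $d\in\Delta$. By Theorem 3 and (1),
$$H[\Delta^+]\subseteq K_0\subseteq H[\Delta].$$
The same inclusions hold for $K=Cn(K_0)$. States pull back along homomorphisms, so $c\in K_0$ and $c\preceq c'$ imply $c'\in K_0$. Therefore $K(X)$ is obtained from $X$ by repeatedly adding to the current structure $Y$ an atom $t$ with $(Y\Rightarrow t)\in K_0$.

The following finite set of rules carries out this process.

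- For each $R\in\Sigma$, copy $R$ into a new predicate $R'$. Apply the generating rules of $H$ to the primed predicates.
- For each $R\in\Sigma$ and $d\in\Delta$, take a fresh copy of the rules of Theorem 3 for $\hat d$. Give each predicate outside $\Sigma$ additional arguments $\bar z$, which stand for a proposed head $R(\bar z)$. Add the facts $\mathsf{Head}_R(\bar z,\bar z)$ and $\mathsf{Link}(x,y,\bar z)$ to this copy.
- Derive $R(\bar z)$ from $R'(\bar z)$ together with the atoms $\mathsf{goal}_{R,d}(\bar z)$ for all $d\in\Delta$.

Over a structure $Y$, the premises of the last rule become derivable by the other rules exactly when $(Y\Rightarrow R(\bar z))\in K_0$. By monotonicity, the $\Sigma$-part of the least model of all these rules over $X$ is $K(X)$. So they represent $K$. Every step of the construction is effective. [QED]

**Proof of Theorem 5:**
Let $\Sigma_0$ be the signature of the template. Let $B_1,B_2$ be disjoint copies of $B$, and let $\bar y$ enumerate their elements. Add a predicate $G$ of arity $|\bar y|$ and a unary predicate $U$.

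Let $H$ be generated by the rules $G(\bar y)\Rightarrow t$, where $t$ is $U(y_1)$ or an atom of $B_1\sqcup B_2$. For a $\Sigma_0$-structure $I$, let $c_I$ be the clause $I\sqcup G(\bar y)\Rightarrow U(y_1)$. It belongs to $H$. Put $\varphi=c_A$.

The candidates consist of $A\sqcup G(\bar y)$ together with any set of atoms of $B_1\sqcup B_2$. Homomorphisms between candidates fix $\bar y$. Suppose that every member of $\Delta(X')$ subsumes a member of $\Delta(X)$. The member with head $U(y_1)$ gives $X'\subseteq X$. The other members show that every atom missing from $X'$ is missing from $X$. So $X=X'$, and every candidate gives a remainder set. Also,
$$c_I\notin H[\Delta(X)]\quad\text{if and only if}\quad I\text{ maps to the }\Sigma_0\text{-part of }X, \tag{3}$$
and this part always maps to $B$.

Let $K$ be an infra remainder set, represented by rules with at most $k$ variables. Let $J$ be singleton consistent over $A$, and take $J'$ from Theorem 2. Extend its strategy by the identity on $\bar y$. Since $c_A\notin K$, Lemma A.6 gives $c_{J'}\notin K$. So $c_{J'}$ is missing from some remainder set, and $J'\to B$ by (3). Thus $J\to B$, and the template has bounded width by Theorem 3.

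Conversely, take rules witnessing bounded width. Add rules that derive $\mathsf{goal}$ from each of the following:

- a $U$-atom;
- a variable shared by a $G$-atom and a $\Sigma_0$-atom;
- a variable occurring at two different positions in $G$-atoms.

Add also the generating rules of $H$, each with $\mathsf{goal}$ as an extra premise. The represented belief set $K$ is contained in $H$. It omits $\varphi$, because $\mathsf{goal}$ is not derived from the body of $\varphi$.

It remains to show that every clause $c\in H\setminus K$ is missing from a remainder set. The body of such a $c$ does not yield $\mathsf{goal}$. Its head comes from applying a rule $G(\bar y)\Rightarrow t$ to one of its $G$-atoms. Map the variables of its $G$-atoms to $\bar y$ according to their positions. Map its $\Sigma_0$-atoms into a copy $B_i$ that does not contain $t$. This shows that $c\preceq(Y\Rightarrow t)$, where $Y$ is the largest candidate omitting $t$. Hence $c\notin H[\Delta(Y)]$. [QED]

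**Proof of Theorem 6:**
Let $B$ have domain $\{0,1\}$ and relations
$$O=\{0,1\}^3\setminus\{000\},\quad N=\{0,1\}^2\setminus\{11\},\quad C_0=\{0\},\quad C_1=\{1\},\quad E=\{0,1\}^2.$$
Let $A$ have domain $\{0,1,0',1'\}$. It carries $O$ on the unprimed elements and $N$ on the primed ones. It has $C_i=\{i,i'\}$, and $E$ is inequality. Erasing primes gives $A\to B$.

Derive $\mathsf{goal}$ from each of the following:

- a variable that occurs in both an $O$-atom and an $N$-atom;
- a variable in both $C_0$ and $C_1$;
- an $O$-atom whose variables are all in $C_0$;
- an $N$-atom whose variables are all in $C_1$.

None of these patterns occurs in $A$. An instance avoiding them maps to $B$: give the members of $C_i$ the value $i$, the other variables of $O$-atoms the value $1$, and the rest the value $0$.

Apply the construction of Theorem 5 with these rules. The only auxiliary predicate is $\mathsf{goal}$, and it can be eliminated by substituting the bodies that derive it. This gives an infra remainder set generated by finitely many clauses over $\Sigma$.

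Now let $K$ be a partial meet outcome. Membership in $K$ is in coNP by (1). By (3), $c_I\notin K$ if and only if $I$ maps to one of the selected structures $A\sqcup B_1'\sqcup B_2'$, where each $B_i'$ arises from $B$ by deleting atoms.

Suppose that $A$ maps to one of these $B_i'$. The predicates $C_0$ and $C_1$ force the map to be the erasure of primes, so $B_i'=B$. Then $c_I\notin K$ if and only if $I\to B$, which is NP-complete (Schaefer, 1978).

Otherwise, given an undirected graph $\Gamma$ with edge relation $E$, form $I$ from $A\sqcup\Gamma$ by adding the atom $E(0,u)$ for every vertex $u$ of $\Gamma$. As $I$ is connected and contains $A$, it can map only into the component $A$. It does so exactly when $\Gamma$ is 3-colourable.

In both cases, membership in $K$ is coNP-hard. [QED]
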